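# Model selection with covariables missing at random when the selection probability is a nonsmooth function of the working models

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y$ be a continuous response that follows a smooth, identifiable parametric regression on $(X,Z)$, with $X$ missing at random. Suppose that the selection probability is an unknown function of $J$ smooth working models. This paper takes that function to be merely measurable and bounded away from zero. It assumes local density bounds, but no smoothness of the distribution of the covariables. For given working models that satisfy a rank condition at one point, a pairwise Kullback–Leibler criterion estimates the regression parameter at the rate $n^{-1/\max(J,2)}$ and selects the smallest correct model consistently. Under global regularity conditions on the working models, this rate is minimax for truncated normal regression, and minimax up to a logarithmic factor for Gaussian regression. In the truncated normal case, for regular real analytic working models whose associated Lie algebra has constant rank, uniformly consistent estimation is possible if and only if that rank is full. When the working models are fitted at the root-$n$ rate on separate data, the rank condition gives the rate $n^{-1/2}$ for $J=1$ and $n^{-1/\max(J,4)}$ for $J\ge2$.

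**Keywords** Model selection · Missing at random · Multiple robustness · Minimax rate · Radon transform · Lie bracket

## 1 Introduction

Incomplete covariables are routine in regression studies, and a criterion that discards the incomplete cases can settle on a wrong model. The usual remedies draw on some knowledge of the missingness mechanism or of the covariable distribution. Such knowledge is hard to come by, so it matters how little of it is enough.

We study the selection of a model for the conditional density $f(y|x,z)$ of $Y$ given $(X,Z)$, when $X$ is observed with probability $\pi(Y,Z)$. Liang et al. (2021), building on Wang et al. (2021), proposed a remarkably weak assumption for this problem. One writes down $J$ working models for $\pi$, all possibly wrong, collects them in a vector $\phi=(\phi_1,\dots,\phi_J)$, and assumes that

$$\pi(y,z)=F\{\phi(y,z)\}\quad\text{for some unknown function }F.\tag{1}$$

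We call $F$ the link. The question addressed here is what (1) delivers when neither the link nor the covariable distribution is smooth.

Earlier work falls into four types. The first relies on a correct parametric model for $\pi$ (Hens et al., 2006; Wei et al., 2021) or for the covariables (Claeskens and Consentino, 2008; Ibrahim et al., 2008). Multiply robust estimators need one correct model in a list (Han and Wang, 2013). The second type relies on smoothness. Liang et al. (2021) require both $F$ and the density of $\phi(Y,Z)$ to have more than $J$ derivatives. Higher order influence functions reduce such requirements, but their rate exponents tend to zero with the smoothness (Robins et al., 2008, 2009). Bonvini et al. (2024) assume smoothness of regressions on fitted scores. The third type leaves the covariable distribution unspecified and treats special mechanisms, such as stratified response-selective sampling (Lawless et al., 1999) or missingness completely at random (Ray Choudhury et al., 2026). The fourth type allows an arbitrary mechanism. Then the mean of a missing response has no uniformly consistent estimator (Robins and Ritov, 1997), and even a Gaussian mean has only a logarithmic rate under bounded nonignorable selection (Ma et al., 2024).

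These results suggest that (1) is of little use without smoothness. We show that this depends on the geometry of the working models. As $y$ varies, $\phi(y,z)$ traces a curve in $\mathbb R^J$, and the regression spreads probability smoothly along that curve. If the curves for different $z$ cross in enough directions, averaging along them removes the rapid oscillations of any link. This gives half a derivative without assuming it. In addition, each subject supplies a whole curve, against which all other subjects can be matched. At resolution $h$, the bias is of order $h^{1/2}$ and there are about $n^2h^{J-1}$ matched pairs. Balancing the two errors gives $n^{-1/J}$.

Our results concern a continuous response and smooth, identifiable candidate models, of which at least one is correct. They assume local density bounds and a selection probability bounded away from zero.

1. If a given $\phi$ satisfies a rank condition at one point, the regression parameter is estimated at the rate $n^{-1/\max(J,2)}$, uniformly over measurable links. Model selection is consistent, and the BIC penalty is allowed when $J\le2$.
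2. Under global regularity of $\phi$, this rate is optimal for truncated normal regression, both for estimation and as a threshold for detecting a coefficient. For Gaussian regression it is optimal when $J\le2$, and within a factor $(\log n)^{3/4}$ otherwise.
3. For truncated normal regression and regular real analytic $\phi$ of constant Lie rank, a bracket condition separates polynomial rates from the failure of uniform consistency. For $J=2$ constant rank need not be assumed, and the minimax risk is either of order $n^{-1/2}$ or bounded away from zero.
4. Under the rank condition, selection remains consistent when the working models are fitted at the root-$n$ rate on separate data. The estimation rate is unchanged for $J=1$ and $J\ge4$. For $J=2,3$ we prove only $n^{-1/4}$.

To our knowledge, no polynomial rate was previously available under (1) for $J\ge2$ without smoothness of the link or of the covariable distribution.

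Several tools are borrowed. The gain of half a derivative is familiar from the X-ray transform (Natterer, 1986) and velocity averaging (Golse et al., 1988), and smoothing under a bracket condition from Christ et al. (1999). Lemma 1 is a version of these facts. The pairwise loss is related to those of Liang and Qin (2000) and Ceylan and Gutmann (2018). The bias correction on separate subsamples follows Robins et al. (2008) and Newey and Robins (2018). The lower bound combines the correlated oscillations of Robins and Ritov (1997) with a Gaussian embedding like that in Krivine's (1979) proof of Grothendieck's inequality.

Section 2 introduces the geometric conditions and the criterion. Section 3 states the theorems, and Sect. 4 applies them to common working models. Proofs are given in the Appendix.

## 2 Methodology

We observe $n$ independent copies of $(Y,\delta X,Z,\delta)$. Here $Y$ takes values in an interval $\mathcal Y$, $Z\in\mathbb R^d$, and

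$$P(\delta=1|Y,X,Z)=\pi(Y,Z).$$

The map $\phi:\mathbb R^{1+d}\to\mathbb R^J$ is smooth, meaning $C^\infty$. It is regarded as given, except in Theorem 3. Since $F$ is arbitrary, a working probability may be replaced by its linear predictor. Write $T=\phi(Y,Z)$.

Call a point $(y_0,z_0)$ *regular* if $\partial_y\phi_1\ne0$ and the Jacobian $D\phi$ has rank $J$ there. Near such a point we can use $u=\phi_1(y,z)$ in place of $y$ and write

$$\phi=(u,\gamma(u,z)),\qquad \gamma(u,z)\in\mathbb R^{J-1}.$$

Points of $\mathbb R^J$ are written $t=(u,v)$, and $u_0=\phi_1(y_0,z_0)$. We say that $\phi$ is *twisted* at a regular point if

$$\operatorname{rank}D_z(\gamma,\partial_u\gamma)=2J-2\quad\text{at }(u_0,z_0).\tag{2}$$

Thus the position and the slope of the curve can be varied independently through $z$. The condition is vacuous for $J=1$ and requires $d\ge2J-2$ in general.

Let $\mathcal L$ be the Lie algebra generated by $\partial_y$ and the smooth vector fields tangent to the level sets of $\phi$. The *Lie rank* at a regular point is the dimension of the space that $\mathcal L$ spans there. We say that $\phi$ is *bracket generating* at the point if the Lie rank is $d+1$.

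To relate the two notions, complete $(u,v)$ to local coordinates $(u,v,z'')$, where $z''$ consists of $d-J+1$ coordinates of $z$. The fields $V_i=\partial/\partial z''_i$ span the kernel of $D\phi$, and $\partial_y$ is a nonzero multiple of $V_0=\partial_u+(\partial_u\gamma)\cdot\partial_v$. Moreover,

$$[V_i,V_0]=\{V_i(\partial_u\gamma)\}\cdot\partial_v.\tag{3}$$

Hence (2) says exactly that these fields and their first brackets span all directions.

The criterion uses only data near one regular point, with $y_0$ interior to $\mathcal Y$. Fix a small compact *window* $\mathcal W=\{u\in I,\ z\in B_1\}$ around it, where $I$ is an interval and $B_1$ is a ball. For a bounded function $a$ supported in $\mathcal W$, define its image density $[a]$ by

$$\int H(t)[a](t)\,dt=\iint H\{\phi(y,z)\}a(y,z)\,dy\,dz\quad\text{for all bounded }H.$$

Take smooth functions $\chi_0,\chi$ with values in $[0,1]$, positive at $(y_0,z_0)$ and supported in the interior of $\mathcal W$. The function $[\chi_0]$ is continuous, and exceeds some $c_0>0$ on a bounded open neighbourhood $\mathcal T$ of $\phi(y_0,z_0)$. Choose the support of $\chi$ inside $\phi^{-1}(\mathcal T)$.

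Let $\mathcal M$ be a finite set of candidate models $g_M(y|x,z;\theta)$, with $\theta\in\Theta_M\subset\mathbb R^{d_M}$. Fix $R_0>0$ and put

$$s_{M,\theta}=\frac{g_M(y|x,z;\theta)}{g_M(y|x,z;\theta)+g_M(y'|x,z;\theta)},\qquad \ell_{M,\theta}(y,y',x,z)=1\{|x|\le R_0\}\log s_{M,\theta}.$$

Define $s_0$ in the same way from the true density $f$. For a function $\ell$, attach to each subject two measures in $y'$:

$$\mu^\ell(dy')=\delta\chi(Y,Z)\chi(y',Z)\ell(Y,y',X,Z)\,dy',\qquad \mu^0=\chi_0(Y,Z)\times(\text{unit mass at }Y).$$

Both are observed. Set

$$D(\ell)=E\int\pi(y',Z)\,\mu^\ell(dy'),\qquad D(M,\theta)=D(\ell_{M,\theta}).$$

The weight $w=\chi(y,Z)\chi(y',Z)\pi(y,Z)\pi(y',Z)1\{|X|\le R_0\}$ is symmetric in $(y,y')$. Therefore $-D(M,\theta)$ differs by a constant, common to all models, from

$$KL(M,\theta)=\frac12E\iint w\,\{f(y|X,Z)+f(y'|X,Z)\}\operatorname{kl}(s_0,s_{M,\theta})\,dy\,dy',$$

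where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. This quantity is nonnegative and vanishes at the true regression.

To estimate $D(\ell)$, let $p$ be the density of $(Y,Z)$ on $\mathcal W$. The mean measures $E\{\mu(dy');Z\in dz\}$ of $\mu^0$ and $\mu^\ell$ have densities $\chi_0p$ and

$$a_\ell(y',z)=\chi(y',z)\int(\chi\pi p)(y,z)\,E\{\ell(y,y',X,z)|Y=y,Z=z\}\,dy,$$

respectively. Put $m=[a_\ell]$, $q=[\chi_0p]$ and $q_1=[\chi_0\pi p]$. The function $m$ vanishes outside $\mathcal T$, and (1) gives $q_1=Fq$. Hence

$$D(\ell)=\int Fm=\int_{\mathcal T}q_1\frac mq.\tag{4}$$

We estimate $m$ and $q$ from the curves of the subjects. Let

$$r_n=n^{-1/\max(J,2)},\qquad K=\lceil r_n^{-1/2}\rceil,$$

and let $e_1,e_2,\dots$ be the real trigonometric orthonormal basis of $L^2(I)$, ordered by frequency. Write $v\sim_hv'$ if $v$ and $v'$ lie in the same cube of a grid of side $h$ in $\mathbb R^{J-1}$. For $J=1$ this relation always holds. For either kind of measure and a subsample of size $n_0=\lfloor n/3\rfloor$, define

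$$\mathcal D_h(u,v)=\frac1{n_0}\sum_i\sum_{k=1}^K C_{ik}\,e_k(u)\,h_k^{1-J}\,1\{\gamma(u,Z_i)\sim_{h_k}v\},\tag{5}$$

where $h_k=hk^3$ and $C_{ik}=\int e_k\{\phi_1(y',Z_i)\}\mu_i(dy')$. Subjects outside the window contribute zero.

Split the sample into three parts of size $n_0$. On the first, apply (5) with $h=r_n$ to $\mu^\ell$ and $\mu^0$, obtaining $\tilde m$ and $\tilde q$. Replace $\tilde q$ by $\max(\tilde q,\underline q)$, where $\underline q=\kappa c_0/2$ and $\kappa$ is a known lower bound for $p$ on $\mathcal W$. On the second part, use $h=r_n^2$ to obtain $\hat m$ and $\hat q$. On the third, compute

$$\hat D(\ell)=\frac1{n_0}\sum_i\delta_i\chi_0(Y_i,Z_i)\hat G(T_i),\qquad \hat G=1_{\mathcal T}\left\{\frac{\hat m}{\tilde q}+\frac{\tilde m(\tilde q-\hat q)}{\tilde q^2}\right\}.$$

Note that $\hat D$ is linear in $\ell$. Let $\hat\theta_M$ maximize $\hat D(M,\theta)=\hat D(\ell_{M,\theta})$ over $\Theta_M$. The selected model $\hat M$ minimizes

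$$\mathrm{IC}(M)=-\hat D(M,\hat\theta_M)+\lambda_nd_M,$$

where $\lambda_n>0$ is a tuning parameter.

## 3 Theoretical properties

A model is *correct* if $g_M(\cdot\,;\theta_M^*)=f$ for some $\theta_M^*\in\Theta_M$. We assume that there is a unique correct candidate of smallest dimension, denoted by $M_{\rm opt}$. The upper bounds use the following conditions, for some $\kappa>0$.

- **(C.1)** At $(y_0,z_0)$, $\phi$ is either twisted, or real analytic and bracket generating. The window is small enough for Lemma 1, a requirement that depends only on $\phi$.
- **(C.2)** On $\mathcal W$, (1) holds with a Borel function $F\ge\kappa$. The density $p$ is three times continuously differentiable in $y$ there, with $p\ge\kappa$ and $|\partial_y^jp|\le1/\kappa$ for $0\le j\le3$.
- **(C.3)** Each $\Theta_M$ is a compact rectangle. For $(y,z)\in\mathcal W$ and $|x|\le R_0$, $\log g_M$ and each of its derivatives in $(y,\theta)$ exist and are bounded.
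- **(C.4)** For correct $M$, $KL(M,\theta)\ge\kappa|\theta-\theta_M^*|^2$ on $\Theta_M$. For incorrect $M$, $\inf_\theta KL(M,\theta)>0$.

**Remark** No continuity is required of $F$, of the density of $Z$, or of the law of $X$ given $Z$. The smoothness in (C.2) concerns $y$ alone. It is inherited from the regression whenever $f$ has bounded derivatives in $y$ and $Z$ has a bounded density. Condition (C.4) is an identifiability condition. In an exponential family with natural parameter $\theta$ and statistic $S(y,x,z)$, the divergence $\operatorname{kl}(s_0,s_{M,\theta})$ is at least a constant times

$$[(\theta-\theta^*)^\top\{S(y,x,z)-S(y',x,z)\}]^2.$$

So (C.4) holds for subset selection in Gaussian linear regression, with known or unknown variance, if $(1,X,Z)$ is not collinear on the set where $w>0$.

Put $\varepsilon_n=r_n^{2\sigma}$, where $\sigma\in(0,1/2]$ is the exponent in Lemma 1. In the twisted case $\sigma=1/2$, so that

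$$\varepsilon_n=n^{-1/\max(J,2)}.$$

The estimator does not use $\sigma$. The constants $C$ in Theorems 1 and 2 depend on the data distribution only through $\kappa$.

**Theorem 1** *Under (C.1)–(C.4), $E|\hat\theta_M-\theta_M^*|\le C\varepsilon_n$ for every correct model $M$.*

**Theorem 2** *Assume (C.1)–(C.4).*

*(a) If $\lambda_n\to0$ and $\lambda_n/\varepsilon_n^2\to\infty$, then $P(\hat M=M_{\rm opt})\to1$.*

*(b) Suppose that the candidates are obtained from a correct full model by setting arbitrary subsets of specified coordinates to zero. If each specified coordinate of the true parameter is either zero or at least $C\lambda_n^{1/2}$ in absolute value, then $P(\hat M\ne M_{\rm opt})\le C\varepsilon_n\lambda_n^{-1/2}$.*

For twisted $\phi$ and $J\le2$, one may thus take $\lambda_n=n^{-1}\log n$, as with complete data.

We next allow the working models to be fitted. Let $\phi_\alpha(y,z)$ be jointly smooth in $(\alpha,y,z)$. Let $\hat\alpha$ be computed on a fourth part of the sample, with $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. As in Liang et al. (2021), (1) is assumed only at the limit $\alpha^*$.

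**Theorem 3** *Suppose that $\phi_{\alpha^*}$ is twisted at $(y_0,z_0)$ and that (C.1)–(C.4) hold for it. Compute the criterion with $\phi_{\hat\alpha}$, keeping $I,B_1,\chi_0,\chi,\mathcal T$ and $\underline q$ fixed. Let $\varepsilon_n'=n^{-1/2}$ for $J=1$ and $\varepsilon_n'=n^{-1/\max(J,4)}$ for $J\ge2$. Then $\hat\theta_M-\theta_M^*=O_p(\varepsilon_n')$ for correct $M$, and Theorem 2(a) holds with $\varepsilon_n'$ in place of $\varepsilon_n$.*

For $J\le4$ this covers all penalties with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, which is the range of Liang et al. (2021). We do not know the optimal rate for fitted working models when $J=2,3$.

For lower bounds, take scalar $X$ and consider the regression

$$g(y|x,z;\theta)\propto\exp\{y(\theta_0x+\theta_1z_1+\dots+\theta_dz_d)-y^2/2\},\qquad y\in\mathcal Y,\tag{6}$$

with $\theta\in[-2,2]^{d+1}$. If $\mathcal Y$ is a compact interval, this is truncated normal regression and we set $L_n=1$. If $\mathcal Y=\mathbb R$, it is Gaussian regression and we set $L_n=4(\log n)^{1/2}$.

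Fix a closed ball $B$ and a sufficiently small $\kappa>0$. Let $\mathcal P$ consist of the laws satisfying (1) and (6) such that $F\ge\kappa$, $Z$ lies in $B$ and has density at most $1/\kappa$, $(X,Z)$ has density at least $\kappa$ on $[-1,1]\times B$, and $E(X^4|Z)\le1/\kappa$. We use two global conditions.

- **(C.5)** $\partial_y\phi$ and $1/\partial_y\phi_1$ are bounded on $\mathbb R\times B$.
- **(C.6)** $D\phi$ has rank $J$ on $\mathbb R\times B$. If $\mathcal Y=\mathbb R$, the density of $\gamma(u,Z)$ for $Z$ uniform on $B$ is also bounded uniformly in $u$.

Under (C.5), $\gamma$ is defined on $\mathbb R\times B$ and is uniformly Lipschitz in $u$.

Let $\theta^\Delta=(1,\Delta,0,\dots,0)$. Deciding between $\theta^0$ and $\theta^\Delta$ amounts to deciding whether $Z_1$ belongs in the model. Call a sequence $\Delta_n$ *undetectable* if, for every $\eta>0$, there is $c>0$ with the following property. For all large $n$, every test of $\theta=\theta^0$ against $\theta=\theta^{c\Delta_n}$ has maximal error probabilities over $\mathcal P$ that sum to at least $1-\eta$.

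**Theorem 4** *Assume (C.5).*

*(a) Under (C.6), $\Delta_n=\max(n^{-1/2},\,n^{-1/J}L_n^{-3/2})$ is undetectable.*

*(b) The sequence $\Delta_n=1/L_n$ is undetectable in each of two cases:*

- *$\mathcal Y$ is compact, (C.6) holds, and the Lie rank is a constant smaller than $d+1$ on a neighbourhood of $\mathcal Y\times B$;*
- *there are real Borel functions with $\Upsilon\{\phi(y,z)\}=\iota(z)$ almost everywhere on $\mathcal Y\times B$, and $\iota(Z)$ has no atoms for $Z$ uniform on $B$.*

Write $\mathfrak R_n=\inf_{\hat\theta}\sup_{\mathcal P}E|\hat\theta-\theta|$ for the minimax risk.

**Corollary 1** *Assume (C.5) and (C.6).*

*(a) Let $\phi$ be twisted at one interior point of $\mathcal Y\times B$. If $\mathcal Y$ is compact or $J\le2$, then*

$$\mathfrak R_n\asymp n^{-1/\max(J,2)}.$$

*Otherwise, $cn^{-1/J}(\log n)^{-3/4}\le\mathfrak R_n\le Cn^{-1/J}$.*

*(b) Let $\mathcal Y$ be compact, and let $\phi$ be real analytic with constant Lie rank near $\mathcal Y\times B$. If that rank is $d+1$, then $\mathfrak R_n=O(n^{-c})$ for some $c>0$. Otherwise, $\liminf\mathfrak R_n>0$.*

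*(c) Let $\mathcal Y$ be compact, $\phi$ real analytic and $J=2$. If $\phi$ is twisted at some interior point of $\mathcal Y\times B$, then $\mathfrak R_n\asymp n^{-1/2}$. Otherwise, $\liminf\mathfrak R_n>0$.*

When the bounds in (a) match, the same order is the threshold for model selection. Coefficients of larger order than $r_n$ are selected with uniformly vanishing error by Theorem 2(b), with a suitable $\lambda_n$. By Theorem 4(a), $r_n$ itself is undetectable.

## 4 Examples

Logistic and probit working models often have linear predictors $\phi_j=A_j(z)+B_j(z)y$. Their curves are straight lines. Where $B_1(z_0)\neq0$, $\phi$ is twisted exactly when the functions

$$B_j/B_1,\qquad A_j-A_1B_j/B_1,\qquad j=2,\dots,J,$$

have linearly independent gradients at $z_0$.

*Example 1: interactions.* The choice $\phi_1=y$ and $\phi_j=z_{2j-3}+z_{2j-2}y$ for $j\ge2$ is twisted and satisfies (C.5) and (C.6). It follows that, for affine $A_j,B_j$ and $d\ge2J-2$, twisting at a given point holds for all coefficients outside a proper algebraic set. For $J=2$, it suffices that one model contain interactions of $y$ with $z$, again with generic coefficients. This is the form used in Case 2 of the data analysis of Liang et al. (2021).

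*Example 2: main effects.* Let $J=2$ and $\phi_j=a_j+b_jy+c_j^\top z$, with $b_1\ne0$ and $b_1c_2\ne b_2c_1$. Then $b_1\phi_2-b_2\phi_1$ is a nonconstant affine function of $z$, so Theorem 4(b) applies. In truncated normal regression, the minimax risk is therefore bounded away from zero for $\phi=(y,z_1+z_2)$, whereas it is of order $n^{-1/2}$ for $\phi=(y,z_1+z_2y)$.

*Example 3: lines through one point.* The working models in Design 1 of Liang et al. (2021) are equivalent to $\phi=(z_1y,z_2y)$. Here $\phi_2/\phi_1=z_2/z_1$. On any ball that avoids $z_1=0$, the Gaussian minimax risk is at least of order $(\log n)^{-1/2}$. Some assumption beyond (1), such as their smoothness condition, is thus necessary for a polynomial rate.

*Example 4: higher brackets.* For $d=3$, the map $\phi=(y,z_1+z_3y,z_2+z_3y^2)$ is not twisted. The field $\partial_{z_3}-y\partial_{z_1}-y^2\partial_{z_2}$ spans the kernel of $D\phi$, and two successive brackets with $\partial_y$ give the remaining directions. Theorem 1 yields a polynomial rate.

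## Appendix

Throughout, $\|\cdot\|$ is an $L^2$ norm and $C$ may change from line to line. Let $\Pi_h$ average a function of $(u,v)$ over the grid cubes of side $h$ in $v$, for each fixed $u$. Define

$$RH(z)=\int_IH\{u,\gamma(u,z)\}\,du,\qquad z\in B_1.$$

On a small window around a regular point, $\gamma(u,\cdot)$ maps Lebesgue measure on $B_1$ to a measure with uniformly bounded density. Consequently,

$$\int_{B_1}\int_IH\{u,\gamma(u,z)\}^2du\,dz\le C\|H\|^2,\qquad \sup|R^*c|\le C\sup|c|,\tag{7}$$

where $R^*$ is the adjoint of $R$.

**Lemma 1** *Suppose that $\phi$ is twisted, or real analytic and bracket generating, at $(y_0,z_0)$. There is $\sigma\in(0,1/2]$ such that, on every sufficiently small window,*

$$\|R(1-\Pi_h)H\|\le Ch^\sigma\|H\|\tag{8}$$

*for all $H\in L^2(I\times\mathbb R^{J-1})$, all $h>0$ and all positions of the grid. In the twisted case $\sigma=1/2$.*

**Proof** For $J=1$ the left side is zero, and for $h\ge1$ the bound follows from (7). Let $J\ge2$, $h<1$ and $H_0=(1-\Pi_h)H$. Then $H_0(u,\cdot)$ has mean zero on each cube.

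*Twisted case.* Consider the map

$$z\mapsto\left(\gamma(u,z),\ \frac{\gamma(u',z)-\gamma(u,z)}{u'-u}\right).$$

It extends smoothly to $u'=u$. By (2), it can be completed by coordinates of $z$ to a diffeomorphism on a fixed ball around $z_0$, for all $u,u'$ near $u_0$. Take a smooth $\psi\ge1_{B_1}$ supported in that ball. The image of $\psi(z)dz$ under the displayed map has a density $k^\circ_{u,u'}$ whose support, values and first two derivatives are bounded uniformly in $u,u'\in I$.

Put $s=|u-u'|$. The pair $(\gamma(u,z),\gamma(u',z))$ then has density

$$k(v,v')=s^{1-J}k^\circ_{u,u'}\left(v,\frac{v'-v}{u'-u}\right).$$

It vanishes unless $|v-v'|\le Cs$, and satisfies $|k|\le Cs^{1-J}$ and $|\nabla_v\nabla_{v'}k|\le Cs^{-1-J}$. We have

$$\|RH_0\|^2\le\int_I\int_I\left\{\iint H_0(u,v)H_0(u',v')k(v,v')\,dv\,dv'\right\}du\,du'.$$

By Schur's test, the inner integral is at most $C\|H_0(u,\cdot)\|\|H_0(u',\cdot)\|$ in absolute value.

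Now let $s\ge h$. On a product of two cubes with corners $v_0,v_0'$, the zero means allow us to replace $k$ by

$$k(v,v')-k(v_0,v')-k(v,v_0')+k(v_0,v_0').$$

This is bounded by $Ch^2s^{-1-J}$ and vanishes unless $|v-v'|\le Cs$. Schur's test then gives an additional factor $h^2/s^2$. Since $\int_{\mathbb R}\min(1,h^2/s^2)\,ds=4h$, Young's inequality gives $\|RH_0\|^2\le Ch\|H_0\|^2$.

*Bracket generating case.* Let $\Psi(u,w;z)$ be the point $\tilde z$ near $z_0$ with $\gamma(u,\tilde z)=\gamma(u,z)$ and $\tilde z''=z''+w$. Put $N=d+1$ and $\tau=(u_1,w_1,\dots,u_N,w_N)$. Let $\Phi(z,\tau)$ be obtained from $z$ by applying the maps $\Psi(u_j,w_j;\cdot)$ in turn. It is analytic near $(z_0,\tau_0)$, where $\tau_0=(u_0,0,\dots,u_0,0)$, and $\Phi(z,\tau_0)=z$.

We use the following result of Krener (1974); see also Sontag (1998, Sect. 4.2). Suppose that smooth vector fields and their iterated brackets span $\mathbb R^N$ at a point. Then some composition of $N$ of their flows, started at that point, has rank $N$ as a function of the $N$ times, at arbitrarily small times.

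Apply this to the fields $V_0,V_1,\dots$ in (3). The flow of $V_0$ changes $u$ and fixes $z$, and the other flows are given by $\Psi$. The $z$-component of the composition is therefore $\Phi(z_0,\tau)$, with $\tau-\tau_0$ linear in the times. It follows that some $d\times d$ minor $Q(z,\tau)$ of $D_\tau\Phi$ is such that $Q(z_0,\cdot)$ does not vanish identically near $\tau_0$.

After a linear change of $\tau$, the Weierstrass preparation theorem writes $Q$ locally as a nonvanishing function times a monic polynomial in one coordinate of $\tau$. Hence, for some integer $\nu\ge1$ and within a fixed neighbourhood of $(z_0,\tau_0)$,

$$\sup_z\operatorname{Leb}\{\tau:|Q(z,\tau)|\le\eta\}\le C\eta^{1/\nu}.\tag{9}$$

Extend $H_0$ by zero for $u\notin I$. Take a smooth cutoff $\omega$ equal to one on $I\times B_1$, and set

$$R_\omega H(z)=\int\omega(u,z)H\{u,\gamma(u,z)\}\,du,\qquad A=R_\omega R_\omega^*.$$

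A change of variables shows that $Ac(z)$ is the integral of $c\{\Psi(u,w;z)\}$ over $(u,w)$ against a smooth weight. Thus

$$A^Nc(z)=\int c\{\Phi(z,\tau)\}\,\Omega(z,\tau)\,d\tau$$

with $\Omega$ smooth. If the support of $\omega$ is small, that of $\Omega$ lies in a neighbourhood where (9) holds and the maps $\Phi(\cdot,\tau)$ are diffeomorphisms close to the identity.

For $0<\eta<1$, use a smooth cutoff in $Q/\eta$ to write $A^N=A_1+A_2$, with weights supported in $|Q|\le2\eta$ and $|Q|\ge\eta$, respectively. Cauchy–Schwarz in $\tau$, (9) and a change of variables in $z$ give

$$\|A_1c\|\le C\eta^{1/(2\nu)}\|c\|.$$

On the second region, Cramer's rule expresses $(\partial_i\psi)\circ\Phi$ through $\tau$-derivatives of $\psi\circ\Phi$, with coefficients equal to smooth functions divided by $Q$. Integration by parts gives $\|A_2\partial_i\psi\|\le C\eta^{-2}\|\psi\|$ for test functions $\psi$. By duality,

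$$\|A_2^*c\|+\|\nabla A_2^*c\|\le C\eta^{-2}\|c\|.$$

Normalize $\|H_0\|=1$ and take $c=R_\omega H_0$. Poincaré's inequality on the cubes gives

$$|\langle c,\psi\rangle|\le Ch\|\nabla_vR_\omega^*\psi\|\le Ch(\|\psi\|+\|\nabla\psi\|).$$

Taking $\psi=A_2^*c$ and $\eta=h^{1/4}$, we obtain

$$\langle c,A^Nc\rangle\le C(\eta^{1/(2\nu)}+h\eta^{-2})\le Ch^{1/(8\nu)}.$$

Finally, Jensen's inequality for the spectral measure of $R_\omega^*R_\omega$ at $H_0$ gives $\|c\|^{2(N+1)}\le\langle c,A^Nc\rangle$. Since $c=RH_0$ on $B_1$, (8) holds with $\sigma=1/\{16\nu(N+1)\}$. $\square$

Write $|\ell|_3$ for the supremum of $|\partial_{y'}^j\ell|$, $0\le j\le3$, over all $x$ and all $(y,z),(y',z)\in\mathcal W$.

**Lemma 2** *Assume (C.1) and the conditions on $p$ in (C.2). For any selection probability, whether or not it satisfies (1),*

$$E\left|\hat D(\ell)-\int_{\mathcal T}q_1m/q\right|\le C\varepsilon_n|\ell|_3.$$

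**Proof** Normalize $|\ell|_3=1$ and write $r=r_n$, $\varepsilon=\varepsilon_n$. Then $n^{-1/2}\le r\le\varepsilon\le1$. Let $\mu$ be either $\mu^0$ or $\mu^\ell$, and let $a$ be the density of its mean measure. The total variation of $\mu$ is bounded, and $E\{|\mu|(dy');Z\in dz\}\le C\,dy'dz$.

*Bias.* For each $z$, $a(\cdot,z)$ has three bounded derivatives and vanishes near the ends of the window. Hence

$$a(y,z)\,dy=\sum_kc_k(z)e_k(u)\,du,\qquad\sup|c_k|\le Ck^{-3}.$$

It follows that

$$[a]=\sum_ke_kR^*c_k,\qquad E\mathcal D_h=\sum_{k\le K}e_k\Pi_{h_k}R^*c_k.\tag{10}$$

Both functions are bounded by (7). The adjoint form of (8) and $\sigma\le1/2$ give

$$\|E\mathcal D_h-[a]\|\le C\sum_{k\le K}(hk^3)^\sigma k^{-3}+CK^{-2}\le C(h^\sigma+r).\tag{11}$$

*Pointwise variance.* The $k$th term of one subject in (5) has second moment at most $Ch_k^{1-J}$. By Minkowski's inequality,

$$\operatorname{Var}\mathcal D_h(t)\le\frac Cn\left(\sum_{k\le K}h_k^{(1-J)/2}\right)^2.$$

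This is at most $Ch^{1-J}/n$ for $J\ge2$, and $CK^2/n$ for $J=1$. In both cases it is at most $Cr$ for $h=r$, and at most $Cnr^2$ for $h=r^2$. Since $q\ge\underline q$ on $\mathcal T$, truncating $\tilde q$ does not increase its error there. Therefore

$$E\int_{\mathcal T}\{(\tilde m-m)^2+(\tilde q-q)^2\}\le C\varepsilon,\qquad \sup_tE\tilde m^2\le C,\qquad\sup_tE(\hat m^2+\hat q^2)\le Cnr^2.\tag{12}$$

*Linear functionals.* Let $h=r^2$ and $H\in L^2(\mathcal T)$. Put $b_k=R(e_k\Pi_{h_k}H)$. Then $\int H\mathcal D_h$ is an average of independent copies of

$$\int\sum_{k\le K}b_k(Z)e_k\{\phi_1(y',Z)\}\,\mu(dy').$$

By Cauchy–Schwarz, the bounds on $|\mu|$ and orthonormality, the second moment of this variable is at most $C\sum_{k\le K}\|b_k\|^2$. Bessel's inequality for each $z$, followed by (7), gives $\sum_k\|R(e_kH)\|^2\le C\|H\|^2$. Since $\Pi_h$ commutes with multiplication by $e_k(u)$, (8) gives

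$$\sum_{k\le K}\|b_k-R(e_kH)\|^2\le C\varepsilon^2K^4\|H\|^2\le Cn\varepsilon^2\|H\|^2.$$

Combining these variance bounds with (11), we find

$$E\left\{\int H(\mathcal D_{r^2}-[a])\right\}^2\le C\varepsilon^2\|H\|^2.\tag{13}$$

*Combination.* Given the first two subsamples, $\hat D(\ell)$ has mean $\int q_1\hat G$ and variance at most $Cn^{-1}\|\hat G\|^2$. By (12), independence and $\tilde q\ge\underline q$, the expectation of this variance is at most $Cr^2$. On $\mathcal T$ we have the identity

$$\hat G-\frac mq=\frac{\hat m-m}{\tilde q}-\frac{\tilde m(\hat q-q)}{\tilde q^2}+\frac{(\tilde q-q)\{q(\tilde m-m)-m(\tilde q-q)\}}{q\tilde q^2}.$$

Integrate it against the bounded function $q_1$. For the first two terms, condition on the first subsample and apply (13) with $H=q_1/\tilde q$ and $H=q_1\tilde m/\tilde q^2$. Both satisfy $E\|H\|^2\le C$. For the last term use Cauchy–Schwarz and (12). Each integral has expected absolute value at most $C\varepsilon$. $\square$

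**Proof of Theorem 1** Let $\zeta_M$ be the supremum over $\Theta_M$ of

$$|(\hat D-D)(M,\theta)|+|\nabla_\theta(\hat D-D)(M,\theta)|.$$

On a rectangle in $\mathbb R^{d_M}$, the supremum of a smooth function is bounded by a constant times the sum of the $L^1$ norms of its derivatives of order at most $d_M$. By linearity, $\theta$-derivatives of $\hat D-D$ are obtained by differentiating $\ell_{M,\theta}$. Thus (4), (C.3) and Lemma 2 give

$$E\zeta_M\le C\varepsilon_n.\tag{14}$$

For correct $M$, (C.4) gives

$$\hat D(M,\theta)-\hat D(M,\theta_M^*)\le-\kappa|\theta-\theta_M^*|^2+\zeta_M|\theta-\theta_M^*|.\tag{15}$$

The left side is nonnegative at $\hat\theta_M$. Hence $|\hat\theta_M-\theta_M^*|\le\zeta_M/\kappa$. $\square$

**Proof of Theorem 2** (a) All correct models have the same value $\hat D_0=\hat D(M,\theta_M^*)$. By (14) and (15), each satisfies

$$0\le\hat D(M,\hat\theta_M)-\hat D_0\le\zeta_M^2/\kappa=o_p(\lambda_n).$$

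So $M_{\rm opt}$ beats every other correct model with probability tending to one. For incorrect $M$, (14) shows that $\hat D(M,\hat\theta_M)-\hat D_0$ converges in probability to $-\inf_\theta KL(M,\theta)<0$. Since $\lambda_n\to0$, such models are also excluded.

(b) Let $\theta^*$, $\zeta$ and $\bar d$ be the true parameter, the variable in (14) and the dimension for the full model. The event $\zeta^2\le\kappa\lambda_n$ fails with probability at most $C\varepsilon_n\lambda_n^{-1/2}$. On this event, (15) gives

$$\mathrm{IC}(M)-\mathrm{IC}(M_{\rm opt})\ge\frac\kappa2|\hat\theta_M-\theta^*|^2-\frac{\lambda_n}2+\lambda_n(d_M-d_{M_{\rm opt}}).$$

This is positive if $M$ strictly contains $M_{\rm opt}$. It is also positive if $M$ omits a coordinate whose square is at least $2(\bar d+1)\lambda_n/\kappa$. $\square$

**Proof of Theorem 3** A subscript $\alpha$ indicates the use of $\phi_\alpha$. For $\alpha$ near $\alpha^*$, the supports of $\chi_0$ and $\chi$ remain inside the window, $\phi_\alpha$ maps the support of $\chi$ into $\mathcal T$, and $q_\alpha\ge\underline q$ on $\mathcal T$. The twisted case of Lemma 1 is uniform in such $\alpha$, which is just another smooth parameter in its proof. Lemma 2 uses $p$ and $\ell$ only on the supports of the cutoffs, so it is uniform too.

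Given $\hat\alpha=\alpha$, the statistic $\hat D(\ell)$ therefore estimates

$$D_\alpha(\ell)=\iint\chi_0\pi p\left\{\frac{m_\alpha}{\max(q_\alpha,\underline q)}\right\}\circ\phi_\alpha\,dy\,dz$$

with mean absolute error at most $Cr_n|\ell|_3$. By (4), $D_{\alpha^*}=D$.

Put $h=|\alpha-\alpha^*|$, and let $\mathcal S$ be the union of the supports of the cutoffs. We claim that, if $a$ is supported in $\mathcal S$ and has three bounded derivatives in $y$, then

$$\big\|[a]_\alpha\circ\phi_\alpha-[a]_{\alpha^*}\circ\phi_{\alpha^*}\big\|_{L^2(\mathcal S)}\le\begin{cases}Ch,&J=1,\\ Ch^{1/2},&J\ge2.\end{cases}\tag{16}$$

Let $J\ge2$ first. By (8) and (10), $\|(1-\Pi_h)[a]\|^2\le Ch$ for every grid position. Write the variance on a cube as half the mean squared difference of two values, and average over grid positions. Two points at maximum-norm distance at most $h/2$ share a cube for a fraction at least $2^{1-J}$ of positions. Hence

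$$h^{1-J}\int_{|w|_\infty\le h/2}\|[a](\cdot,\cdot+w)-[a]\|^2dw\le Ch.$$

For a smooth mollifier $\varrho_h$ in $v$, supported in this cube, it follows that

$$\|[a]-\varrho_h*[a]\|\le Ch^{1/2},\qquad\|\nabla_v(\varrho_h*[a])\|\le Ch^{-1/2}.\tag{17}$$

Join $\alpha^*$ to $\alpha$ by a segment parametrized by length $s\in[0,h]$. Testing against smooth functions gives the distributional identities

$$\partial_s[a]=-\sum_{j=1}^J\partial_{t_j}[a\,\partial_s\phi_j],\qquad \partial_u[a]=\left[\partial_y\Big(\frac a{\partial_y\phi_1}\Big)\right]-\sum_{j=2}^J\partial_{t_j}\left[a\frac{\partial_y\phi_j}{\partial_y\phi_1}\right].$$

The second uses integration by parts in $y$. Together they express every first derivative of $[a]$ in $(s,t)$ through bounded, compactly supported functions and $v$-derivatives of functions satisfying (17). Thus these derivatives of $\varrho_h*[a]$ have norm at most $Ch^{-1/2}$ for each $s$.

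Composition with $\phi$ is bounded into $L^2(\mathcal S)$ by (7). The chain rule and integration over $s$ show that $(\varrho_h*[a])\circ\phi$ changes by at most $Ch^{1/2}$ along the segment. With (17), this proves (16). For $J=1$ there are no $v$-derivatives and no mollifier is needed, so the same argument gives $Ch$.

The map $(m,q)\mapsto m/\max(q,\underline q)$ is Lipschitz on bounded sets. Applying (16) to $a_\ell$ and $\chi_0p$ bounds $|D_\alpha(\ell)-D(\ell)|$ by $|\ell|_3$ times the right side of (16). The argument for (14), conditional on $\hat\alpha$, now gives $\zeta_M=O_p(\varepsilon_n')$. The conclusions follow from (15) as before. $\square$

For the lower bounds, write $L=L_n$ and suppose that $\Delta L$ is at most a small constant. Let $p_X$ be the standard Laplace density if $\mathcal Y$ is compact, and the standard normal density otherwise.

Under $P_0$, let $\theta=\theta^0$, let $Z$ be uniform on $B$, and let $X$ be independent of $Z$ with density $p_X$. Under $P_1$, let $\theta=\theta^\Delta$, let $Z$ be uniform on $B$, and let $X+\Delta Z_1$ be independent of $Z$ with density $p_X$. With $F\equiv1/2$, both laws belong to $\mathcal P$. They give the same distribution to $(Y,Z)$.

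Let $\Lambda=dP_1/dP_0$ be the likelihood ratio for $(Y,X,Z)$. If $\Psi_0$ denotes the logarithm of the normalizing constant in (6), as a function of the linear predictor, then

$$\log\Lambda=\Delta z_1y-\Psi_0(x+\Delta z_1)+\Psi_0(x)+\log\frac{p_X(x+\Delta z_1)}{p_X(x)}.$$

In the compact case, $\Psi_0$ and $\log p_X$ are Lipschitz. There let $\mathcal Y_n=\mathcal Y$, and let $\mathcal E$ be the whole sample space. In the Gaussian case, let $\mathcal Y_n=[-L,L]$ and $\mathcal E=\{|x|\le L,\ |y|\le L\}$. In both cases $P_0(\mathcal E^c)+P_1(\mathcal E^c)=o(1/n)$. On $\mathcal E$ define

$$\rho=\operatorname{arcsinh}\{4e(\Lambda-1)\}.$$

Extend $\rho$ as a constant in $y$ beyond each endpoint of $\mathcal Y_n$. In the Gaussian case put $\rho=0$ for $|x|>L$. Then

$$|\rho|\le C\Delta L,\qquad|\partial_y\rho|\le C\Delta.\tag{18}$$

**Lemma 3** *Let $\mathbf a(t)$ and $\mathbf b(x,z)$ be Borel maps into a separable Hilbert space, with norms at most $1/2$. Suppose that*

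$$\langle\mathbf a\{\phi(y,z)\},\mathbf b(x,z)\rangle=\rho(y,x,z)\quad P_0\text{-almost surely on }\mathcal E.\tag{19}$$

*Let $S_{\mathbf a}=E_0(\mathbf a\otimes\mathbf a)$ and $S_{\mathbf b}=E_0(\mathbf b\otimes\mathbf b)$. There is a mixture of $n$-sample observed-data laws from $\mathcal P$, all with $\theta=\theta^0$, whose total variation distance from the observed-data law under $P_1$ is at most*

$$8n(\|S_{\mathbf a}\|_{\rm HS}+\|S_{\mathbf b}\|_{\rm HS})+o(1).$$

*Here $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm, and the remainder does not depend on the maps.*

**Proof** Let $\xi$ be an isonormal Gaussian process on the Hilbert space, in a jointly measurable version. Draw independent $(Y_i,X_i,Z_i)$ from $P_0$, and write $\mathbf a_i,\mathbf b_i$ for the corresponding vectors. With further independent standard normal variables $N_i,N_i'$, put

$$A_i=\xi(\mathbf a_i)+(1-|\mathbf a_i|^2)^{1/2}N_i,\qquad A_i'=\xi(\mathbf b_i)+(1-|\mathbf b_i|^2)^{1/2}N_i'.$$

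Using independent coins, set $\delta_i=1$ with probability $\frac12+\frac14\sin A_i$, and retain subject $i$ with probability $\frac12+\frac14\sin A_i'$.

Given $\xi$ and the draws, these two decisions are independent. The probability of the first depends only on $T_i$, that of the second only on $(X_i,Z_i)$, and both lie in $[1/4,3/4]$. So, given $\xi$, the retained subjects are an independent sample from a law that is missing at random and satisfies (1) and (6) with $\theta=\theta^0$. Its covariable density is within a factor of three of that under $P_0$, so it belongs to $\mathcal P$. Averaging over $\xi$ gives the required mixture.

Among $8n$ draws, fewer than $n$ are retained with probability at most $e^{-n/4}$. Given those draws, the variables $(A_i,A_i')$ are jointly Gaussian with some covariance matrix $\Sigma$. Let $\Sigma_0$ keep only its diagonal $2\times2$ blocks. Both matrices have eigenvalues at least $3/4$. The symmetrized Kullback–Leibler divergence between the two Gaussian laws is

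$$\tfrac12\operatorname{tr}\{(\Sigma-\Sigma_0)\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}\}\le\|\Sigma-\Sigma_0\|_{\rm HS}^2.$$

Independence of the draws gives

$$E\|\Sigma-\Sigma_0\|_{\rm HS}^2=8n(8n-1)\|S_{\mathbf a}+S_{\mathbf b}\|_{\rm HS}^2.$$

By Pinsker's inequality, replacing $\Sigma$ by $\Sigma_0$ changes the law of the first $n$ retained subjects by at most $8n\|S_{\mathbf a}+S_{\mathbf b}\|_{\rm HS}+2e^{-n/4}$.

After this replacement the subjects are independent, and each is retained with probability $1/2$ whatever its values. For standard normal variables with correlation $\rho$, we have $E(\sin A\sin A')=e^{-1}\sinh\rho$. Thus a retained subject has $(Y,X,Z)\sim P_0$ and, on $\mathcal E$,

$$P(\delta=1|Y,X,Z)=\frac12+\frac{\sinh\rho}{8e}=\frac\Lambda2.$$

Its complete-case subdensity agrees with that under $P_1$ on $\mathcal E$, and its law of $(Y,Z)$ agrees exactly. These two objects determine the observed-data law. The remaining distance for $n$ subjects is therefore at most $n\{P_0(\mathcal E^c)+P_1(\mathcal E^c)\}=o(1)$. $\square$

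**Proof of Theorem 4** We need a representation of point evaluation. For an interval $U=[u_-,u_-+h)$, a point $u\in U$ and a Lipschitz function $g$, define vectors in $\mathbb R\oplus L^2(U)$ by

$$\mathbf k_U(u)=(1,h^{-1/2}1_{[u_-,u]}),\qquad\mathbf j_U(g)=(g(u_-),h^{1/2}g').$$

Then

$$\langle\mathbf k_U(u),\mathbf j_U(g)\rangle=g(u),\qquad|\mathbf k_U(u)|^2\le2,\qquad|\mathbf j_U(g)|^2\le\sup g^2+h^2\sup (g')^2.\tag{20}$$

By (C.5), we may regard $\rho$ as a function of $(u,x,z)$, and (18) holds with $\partial_u$ in place of $\partial_y$.

(a) Keep the covariable law of $P_0$ and the link $1/2$, and change $\theta^0$ to $\theta^\Delta$. The Kullback–Leibler divergence per subject is at most $C\Delta^2$, since $\Psi_0''$ is bounded. Hence $n^{-1/2}$ is undetectable. It remains to treat $n^{-1/J}L^{-3/2}$ for $J\ge3$.

Let $0<h\le1$ and $\Delta=c_1h^{1/2}L^{-3/2}$, with $c_1$ small. Cover $\phi_1(\mathcal Y_n\times B)$ by at most $CL/h$ disjoint intervals $U_l=[u_l,u_l+h)$, each meeting that set. By (C.6), $\gamma(u,Z)$ has a uniformly bounded density on this range of $u$. In the compact case this follows from the rank condition and compactness. Under $P_0$, $Y$ is independent of $Z$ and has a bounded density, so $T$ has a bounded density as well.

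Put $Q(v)=v+[0,h]^{J-1}$. Let $Q_l(z)$ be a cube of side $Ch$, centred at $\gamma(u_l,z)$, that contains $Q\{\gamma(u,z)\}$ for every $u\in U_l$. In the direct sum over $l$ of the spaces $\{\mathbb R\oplus L^2(U_l)\}\otimes L^2(\mathbb R^{J-1})$, define

$$\mathbf a_0(u,v)=\bigoplus_l1\{u\in U_l\}\,\mathbf k_{U_l}(u)\otimes h^{(1-J)/2}1_{Q(v)},$$

$$\mathbf b_0(x,z)=\bigoplus_l\mathbf j_{U_l}\{\rho(\cdot,x,z)\}\otimes h^{(1-J)/2}1_{Q_l(z)}.$$

By (18) and (20), these maps satisfy (19), with $|\mathbf a_0|^2\le2$ and $|\mathbf b_0|^2\le C\Delta^2L^3/h=Cc_1^2$. Write $S=S_{\mathbf a_0}$ and $S'=S_{\mathbf b_0}$. Both have bounded trace.

The kernel $\langle\mathbf a_0(t),\mathbf a_0(t')\rangle$ vanishes unless $|t-t'|\le Ch$. For $u\in U_l$, the product $\langle\mathbf a_0(u,v),\mathbf b_0(x,z)\rangle$ is bounded by $C\Delta L$ and vanishes unless $|v-\gamma(u_l,z)|\le Ch$. Schur's test and the density bounds give

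$$\|S\|_{\rm op}\le Ch^J,\qquad\sup_t\langle\mathbf a_0(t),S'\mathbf a_0(t)\rangle\le C\Delta^2L^2h^{J-1}\le Ch^J.\tag{21}$$

The operator $S'$ may still be too large for Lemma 3. We rebalance the maps by setting

$$\Gamma=(\mathrm{Id}+h^{-J}S')^{1/4},\qquad\mathbf a=\Gamma\mathbf a_0,\qquad\mathbf b=\Gamma^{-1}\mathbf b_0.$$

This preserves (19). Also $|\mathbf b|\le Cc_1$, and $|\mathbf a|^2\le\langle\mathbf a_0,\Gamma^4\mathbf a_0\rangle\le C$ by (21). If $s_j$ are the eigenvalues of $S'$, then

$$\|S_{\mathbf b}\|_{\rm HS}^2=\sum_j\frac{s_j^2}{1+h^{-J}s_j}\le h^J\operatorname{tr}S'\le Ch^J.$$

Moreover,

$$\|S_{\mathbf a}\|_{\rm HS}^2=\operatorname{tr}\{(\Gamma^2S)^2\}\le\operatorname{tr}(\Gamma^4S^2)\le\|S\|_{\rm op}\operatorname{tr}S+h^{-J}\|S\|_{\rm op}^2\operatorname{tr}S'\le Ch^J.$$

Divide $\mathbf a$ by a fixed constant and multiply $\mathbf b$ by the same constant, so that $|\mathbf a|\le1/2$. For small $c_1$ we also have $|\mathbf b|\le1/2$. Lemma 3 now bounds the total variation distance by $Cnh^{J/2}+o(1)$.

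Take $h=(c_2/n)^{2/J}$, with $c_2$ so small that this bound is eventually below $\eta$. The two error probabilities of any test then sum to at least $1-\eta$, and $\Delta$ is a constant multiple of $n^{-1/J}L^{-3/2}$.

(b) In the first case, $\mathcal L$ spans an involutive distribution of constant rank below $d+1$. By the Frobenius theorem, near each point there is a smooth function with nonzero gradient that is annihilated by $\mathcal L$. Locally it is both a function of $z$ alone and a function of $\phi$.

We can therefore cover $\mathcal Y\times B$ by finitely many open product sets $O_l$ on which

$$\Upsilon_l\{\phi(y,z)\}=\iota_l(z),$$

where $\Upsilon_l$ and $\iota_l$ have nonzero gradients. Since $T$ and $Z$ have densities, $\Upsilon_l(T)$ and $\iota_l(Z)$ have no atoms on the events where they are defined. Let $\psi_l$ be a smooth partition of unity on $\mathcal Y\times B$, with compact supports in $O_l$. In the second case use the single pair $(\Upsilon,\iota)$ and $\psi_1=1$.

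Let $U$ be one interval of length $CL$ containing $\phi_1(\mathcal Y_n\times B)$, and let $(\mathbf e_j)_{j\in\mathbb Z}$ be orthonormal vectors. For $\beta>0$ define

$$\mathbf a(t)=\bigoplus_l\mathbf k_U(u)\otimes\mathbf e_{\lfloor\Upsilon_l(t)/\beta\rfloor},\qquad\mathbf b(x,z)=\bigoplus_l\mathbf j_U(\psi_l\rho)\otimes\mathbf e_{\lfloor\iota_l(z)/\beta\rfloor},$$

where a summand is zero wherever it is undefined. Then (19) holds, $|\mathbf a|\le C$ and $|\mathbf b|\le C\Delta L$, uniformly in $\beta$. If $\Delta=c/L$ with $c$ small, rescaling makes both norms at most $1/2$.

For independent copies $T,T'$, we have $\|S_{\mathbf a}\|_{\rm HS}^2=E\langle\mathbf a(T),\mathbf a(T')\rangle^2$. This is at most a constant times the probability that $|\Upsilon_l(T)-\Upsilon_l(T')|\le\beta$ for some $l$. In the absence of atoms it tends to zero with $\beta$. The same holds for $S_{\mathbf b}$. Choosing $\beta$ small enough for each $n$ makes the bound in Lemma 3 tend to zero. $\square$

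**Proof of Corollary 1** Take a window in the interior of $\mathcal Y\times B$, and let $R_0=1$. The density (6) and its first three derivatives in $y$ are bounded by $C(1+x^4)$. It is bounded below on the window when $|x|\le1$. Hence (C.2) and (C.3) hold uniformly over $\mathcal P$, with a smaller $\kappa$ if necessary. So does (C.4), by the Remark and the lower bound on the density of $(X,Z)$. Theorem 1 gives all the upper bounds.

An estimator defines a test by choosing the nearer of two parameter values. So every undetectable sequence satisfies $\mathfrak R_n\ge c\Delta_n$ for large $n$. Theorem 4 gives the lower bounds in (a) and (b).

For (c), it remains to consider a map that is twisted at no interior point. By analyticity it is twisted nowhere on a connected neighbourhood of $\mathcal Y\times B$ consisting of regular points. Since $J=2$, all brackets in (3) vanish there. The Lie rank is then identically $d$, and Theorem 4(b) applies. $\square$
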